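\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\conv}{conv}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\X{\mathcal{X}}
\def\G{\mathcal{G}}\def\OO{\mathcal{O}}

\title{The Gradient Mapping Parameter in Projection-Free Optimization:\\ Squared-Logarithmic Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many linear minimizations are needed to make the squared gradient mapping with parameter $\beta$ at most $\epsilon$, for an $L$-smooth objective on a convex set of diameter $D$. Existing projection-free methods treat $\beta$ as a constant, and their bounds grow polynomially with it. We show that for convex objectives, $\beta\ge L$ and $\epsilon\le cL^2D^2$, the dimension-free complexity of deterministic algorithms is $\Theta(L^2D^2\epsilon^{-1}\log^2(2\beta/L))$. The lower bound holds for a quadratic that the algorithm knows completely. The upper bound comes from a refinement step that does not use convexity, and it extends the rates of Jiang et al.\ (2024) for stochastic multi-level problems to exponentially large $\beta$. For $\beta\le L$ and objectives convex on the whole space, the same tight bound holds with $L$ and $\beta$ exchanged, provided that access to the objective is free and the output may be slightly infeasible. If the output must be feasible, we prove that deterministic algorithms need $\Omega(L^{2/3}\beta^{4/3}D^2/\epsilon)$ calls for sufficiently small $\epsilon$.
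\end{abstract}

\section{Introduction}
We consider the constrained problem
\begin{equation}\label{prob}
\min_{x\in\X}F(x),
\end{equation}
where $F$ is $L$-smooth and $\X$ is a compact convex set of diameter at most $D$. The set is accessed through a Linear Minimization Oracle (LMO), which maps a direction $g$ to a minimizer of $\ip{g}{\cdot}$ over $\X$. Our starting point is the work of Jiang et al.~\cite{J24}, where $F=f_K\circ\cdots\circ f_1$ and each level is accessed through a Stochastic First-order Oracle (SFO). One of their criteria is the gradient mapping
\begin{equation}\label{GM}
\G_\beta(x)=\Norm{\beta\left(x-\Pi_\X\left(x-\nabla F(x)/\beta\right)\right)}^2\le\epsilon .
\end{equation}
For constant $\beta$, their method PMVR-v2 meets (\ref{GM}) in expectation with $\OO(\epsilon^{-1.5})$ SFO calls and $\OO(\epsilon^{-2})$ LMO calls.

The parameter $\beta$ determines what this guarantee means. Condition (\ref{GM}) places $x$ within distance $\sqrt\epsilon/\beta$ of a point whose normal cone contains $-\nabla F(x)$ up to an error $\sqrt\epsilon$. As $\beta\to\infty$, it becomes the approximate KKT condition at $x$ itself. When projections are available, large $\beta$ costs nothing: one projected gradient step turns $\G_L\le\epsilon$ into $\G_\beta\le4\epsilon$ for all $\beta$ at once.

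With an LMO, the known bounds deteriorate quickly. The analysis of PMVR-v2 \cite[Appendix C]{J24} uses order $\beta/\epsilon$ outer iterations and order $\beta^2/\epsilon$ inner iterations, so its LMO bound is cubic in $\beta$. One can also use the fact that $\G_\beta$ is at most $\beta$ times the Frank-Wolfe gap. This gives a quadratic dependence for non-convex objectives and a linear one for convex objectives. Small $\beta$ raises a different question. The smoothness constant of a composition can be exponential in $K$, and it is unclear whether the LMO complexity must grow with it.

We address both questions. Throughout, let
\[
\ell=\min\{L,\beta\},\qquad \kappa=\max\{L/\beta,\beta/L\}.
\]
Our lower bounds concern deterministic algorithms in sufficiently high dimension. The contributions are as follows, and Table~\ref{t1} compares them with earlier bounds.
\begin{enumerate}
\item For every $L,\beta$ and $\epsilon\le c\ell^2D^2$, we prove that $\Omega(\ell^2D^2\epsilon^{-1}\log^2(2\kappa))$ LMO calls are necessary (Theorem~\ref{thm:low}). This holds for a known convex quadratic, even if the output may be infeasible. To our knowledge, no earlier lower bound grows with $\beta/L$.
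\item For $\beta\ge L$, we match this bound for convex objectives with a feasible output (Theorem~\ref{thm:ref}). For non-convex stochastic multi-level problems, the same procedure replaces the polynomial dependence on $\beta$ by an additive term $\OO(\epsilon^{-1}\log^2(2\kappa))$ (Corollary~\ref{cor:multi}).
\item For $\beta\le L$ and $F$ convex on $\R^d$, we match the lower bound using proximal evaluations of $F$ and an output within $\sqrt\epsilon/\beta$ of $\X$ (Theorem~\ref{thm:small}). For small $\epsilon$, exact feasibility raises the factor $\log^2(2\kappa)$ to at least order $\kappa^{2/3}$ (Theorem~\ref{thm:feas}).
\end{enumerate}

\begin{table}[t]
\caption{LMO complexity of $\G_\beta\le\epsilon$ for small $\epsilon$. Lower bounds are for deterministic algorithms. The first row is the stochastic multi-level setting, with constants independent of $\beta$ suppressed. The third row allows proximal evaluations of $F$.}\label{t1}
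\centering\small
\begin{tabular}{lccll}
\toprule
Objective & Range & Output & Earlier bound & This paper\\
\midrule
Non-convex & $\beta\ge L$ & in $\X$ & $\OO(\beta^2\epsilon^{-2})$, via \cite{J24} & $\OO(\epsilon^{-2}+\epsilon^{-1}\log^2(2\kappa))$\\
Convex & $\beta\ge L$ & in $\X$ & $\OO(\beta LD^2/\epsilon)$, via \cite{Jaggi} & $\Theta(L^2D^2\epsilon^{-1}\log^2(2\kappa))$\\
Convex on $\R^d$ & $\beta\le L$ & in $\R^d$ & $\OO(\beta LD^2/\epsilon)$, via \cite{Jaggi} & $\Theta(\beta^2D^2\epsilon^{-1}\log^2(2\kappa))$\\
Convex on $\R^d$ & $\beta\le L$ & in $\X$ & $\OO(\beta LD^2/\epsilon)$, via \cite{Jaggi} & $\Omega(\beta^2D^2\epsilon^{-1}\kappa^{2/3})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
We review projection-free methods and then the work on small gradients that is closest to our techniques.

\subsection{Projection-Free Algorithms and Lower Bounds}
The gradient mapping was analyzed for single-level projection-free methods by Qu et al.~\cite{Qu} and by Balasubramanian and Ghadimi~\cite{BG}. Xiao et al.~\cite{Xiao} treated multi-level problems. Jiang et al.~\cite{J24} improved their rates by variance reduction, and later added momentum and finite-sum variants~\cite{J26}. These methods approximate projections by inner Frank-Wolfe loops, as in conditional gradient sliding~\cite{LZ}.

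The classical LMO lower bounds~\cite{Jaggi,Lan} use the fact that a sparse point of a simplex cannot be short. This argument involves one scale and gives no logarithmic factor. Recent lower bounds address strongly convex sets~\cite{GL,Pok}, online regret~\cite{Weibel}, and the number of stochastic gradients needed for the Frank-Wolfe gap~\cite{BK}. They concern other criteria than (\ref{GM}).

\subsection{Making Gradients Small}
An LMO is a subgradient oracle for the support function of $\X$~\cite{Bach}, so our problem is related by duality to finding small subgradients. There, geometrically changing regularization was introduced by Allen-Zhu~\cite{AZ} and extended to non-smooth functions by Davis and Drusvyatskiy~\cite{DD}. For stochastic gradients, Foster et al.~\cite{Foster} give an upper bound with three logarithmic factors and a lower bound with one. Kornowski and Shamir~\cite{KS} prove lower bounds for small subgradients that include an additive logarithm.

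Our algorithms borrow this geometric schedule and apply it to the method of multipliers~\cite{Rock}. The squared logarithm arises because the errors of the stages add in squares. Our lower bounds use the resisting-oracle framework of Nemirovski and Yudin~\cite{NY}. The main new ingredient is the multi-scale oracle in Appendix~\ref{app:low}. The triangular vectors in Appendix~\ref{app:feas} resemble those used for last-iterate lower bounds in~\cite{Harvey}.

\section{Main Results}
We first state the assumptions, then give the upper bounds for large and small $\beta$, and finally the lower bounds. All proofs are in the appendix.

\subsection{Assumptions}
\begin{ass}[Constrained set]\label{a1}
The set $\X\subset\R^d$ is compact and convex, with Euclidean diameter at most $D$. The algorithm receives one point of $\X$ and learns about $\X$ only through an LMO, which may return any minimizer.
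\end{ass}
\begin{ass}[Smoothness]\label{a2}
The function $F:\R^d\to\R$ has an $L$-Lipschitz gradient.
\end{ass}
The parameters $L,\beta,D,\epsilon$ are known. In the lower bounds the algorithm also knows $F$ completely and may query arbitrary directions. We write $c,C$ for positive absolute constants and set
\[
\gap(z,g)=\max_{w\in\X}\ip{g}{z-w}.
\]

\subsection{Results for Large $\beta$}
Suppose that $\G_L(x)$ is small and $v$ estimates $\nabla F(x)$. Algorithm~\ref{alg} looks for a point near $x$ that almost exactly minimizes a linear function near $v$. Each stage halves the curvature of its subproblem. The same number of LMO calls therefore yields half the previous gap.

\begin{algorithm}[ht]
\caption{Stage-wise refinement}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $x\in\X$ and a vector $v$
\STATE Set $S=\lceil\log_2\kappa\rceil$, $\zeta=\epsilon/(70(S+1)L^2)$ and $g_{-1}=v$
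\FOR{stage $k=0$ {\bfseries to} $S$}
\STATE Set $\theta_k=2^{-k}L$ and $\Phi_k(z)=\ip{g_{k-1}}{z}+\frac{\theta_k}{2}\Norm{z-x}^2$
\STATE Run Frank-Wolfe on $\Phi_k$ until an iterate $z_k$ has $\gap(z_k,\nabla\Phi_k(z_k))\le\theta_k\zeta$
\STATE Set $g_k=g_{k-1}+\theta_k(z_k-x)$
\ENDFOR
\STATE Return $z_S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ref}
Let Assumptions~\ref{a1} and~\ref{a2} hold, with $\beta\ge L$ and $0<\epsilon\le L^2D^2$. Algorithm~\ref{alg} makes $\OO(L^2D^2\epsilon^{-1}\log^2(2\kappa))$ LMO calls and returns $z_S\in\X$ with
\[
\sqrt{\G_\beta(z_S)}\le3\sqrt{\G_L(x)}+4\Norm{v-\nabla F(x)}+\sqrt\epsilon .
\]
If $F$ is convex on $\X$ and exact gradients are available, a point of $\X$ with $\G_\beta\le\epsilon$ can be found deterministically with the same order of LMO calls.
\end{theorem}

\begin{cor}\label{cor:multi}
Consider a stochastic multi-level problem satisfying Assumptions 1--5 of \cite{J24}: a bounded domain, Lipschitz and smooth levels, bounded variance, average smoothness and a bounded initial gap. Let $L$ be a smoothness constant of $F$. For $\beta\ge L$ and $0<\epsilon\le\min\{1,L^2D^2\}$, one can find $z\in\X$ with $\E[\G_\beta(z)]\le\epsilon$ using $\OO(\epsilon^{-1.5})$ SFO calls and $\OO(\epsilon^{-2}+\epsilon^{-1}\log^2(2\kappa))$ LMO calls. The hidden constants do not depend on $\beta$.
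\end{cor}
\noindent\textbf{Remark:} The rates that PMVR-v2 attains for constant $\beta$ are thus attainable for every $\beta$ between $L$ and $L\exp(\epsilon^{-1/2})$.

\subsection{Results for Small $\beta$}
For $\beta\le L$ and convex $F$, we let the center $x$ move. Stage $0$ runs Frank-Wolfe on $F$. Stage $k\ge1$ runs it on
\begin{equation}\label{env}
\Phi_k(z)=\min_{x\in\R^d}\left\{F(x)+\ip{g_{k-1}}{z-x}+\frac{\theta_k}{2}\Norm{z-x}^2\right\},
\end{equation}
where $g_{k-1}$ is the last gradient of the previous stage. The output is the minimizer $x$ in (\ref{env}) at the final iterate.

\begin{theorem}\label{thm:small}
Let Assumptions~\ref{a1} and~\ref{a2} hold, with $\beta\le L$ and $0<\epsilon\le\beta^2D^2$. Suppose that $F$ is convex on $\R^d$ and its unconstrained proximal map can be evaluated. Then a point $x\in\R^d$ with $\G_\beta(x)\le\epsilon$ can be found deterministically with $\OO(\beta^2D^2\epsilon^{-1}\log^2(2\kappa))$ LMO calls.
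\end{theorem}
\noindent\textbf{Remark:} This theorem counts only LMO calls. By (\ref{GM}), its output lies within $\sqrt\epsilon/\beta$ of $\X$.

\subsection{Lower Bounds}
Our main result is that both logarithmic factors are necessary.

\begin{theorem}\label{thm:low}
Let $L,\beta,D>0$ and $0<\epsilon\le c\ell^2D^2$. Put $M=\ell^2D^2\epsilon^{-1}\log^2(2\kappa)$. In every dimension $d\ge CM$ there is an $L$-smooth convex quadratic $F$ with the following property. Any deterministic algorithm that returns $x\in\R^d$ with $\G_\beta(x)\le\epsilon$ for every set and oracle in Assumption~\ref{a1} makes at least $cM$ LMO calls in the worst case.
\end{theorem}
\noindent\textbf{Remark:} The convex bounds of Theorems~\ref{thm:ref} and~\ref{thm:small} are therefore optimal up to absolute constants. Also, the squared KKT residual $\operatorname{dist}(-\nabla F(x),N_\X(x))^2$ is at least $\G_\beta(x)$ for every $\beta$. Hence no deterministic algorithm makes it at most $cL^2D^2$ with a dimension-free number of LMO calls.

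\medskip
\noindent\textbf{Remark:} For $\beta\ge L$, the hard instance has initial optimal gap $\OO(\epsilon/L)$, and every convex combination of the initial point and the oracle answers violates (\ref{GM}). Returning a random iterate, as PMVR-v2 does, is therefore of no help.

\medskip
The idea is as follows. One coordinate acts as a height that the objective rewards. Every new oracle answer contains a fresh orthogonal vector, so the algorithm must average answers to obtain a point of small length $\gamma$. The oracle keeps the option of placing another feasible point slightly above every such average. It does so by reserving height at $S\approx\log\kappa$ geometrically decreasing scales. We show that it takes order $SD^2/\gamma^2$ queries to use up one scale, which gives $S^2D^2/\gamma^2$ in total.

Finally, the infeasibility in Theorem~\ref{thm:small} cannot be removed.

\begin{theorem}\label{thm:feas}
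Let $\beta\le L$ and $0<\epsilon\le c\beta^2D^2\kappa^{-2/3}$. In sufficiently high dimension there is an $L$-smooth convex $F$ with the following property. Any deterministic algorithm that returns $x\in\X$ with $\G_\beta(x)\le\epsilon$ for every set and oracle in Assumption~\ref{a1} makes at least $c\kappa^{2/3}\beta^2D^2/\epsilon$ LMO calls in the worst case.
\end{theorem}
\noindent\textbf{Remark:} Suppose that $\beta$ is constant and $L=e^{\Theta(K)}$, as can happen for $K$ levels. For convex objectives, the coefficient of $D^2/\epsilon$ is then $\Theta(K^2)$ with nearly feasible outputs and $e^{\Theta(K)}$ with feasible outputs.

\section{Conclusion}
We determined the deterministic LMO complexity of the gradient mapping for smooth convex objectives when $\beta\ge L$, and when $\beta\le L$ with nearly feasible outputs. In both cases the mismatch between $\beta$ and $L$ costs a squared logarithm. We have not proved the lower bounds for algorithms with randomized queries. For feasible outputs and $\beta\le L$, the exponent of $\kappa$ lies between $2/3$ and $1$, and we leave its value open.

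\appendix
\section{Preliminary Lemmas}
We use the following consequence of \cite[Theorem 2]{Jaggi}.

\begin{lemma}\label{lem:fw}
Let $\Phi$ be convex and $H$-smooth on $\X$, and let $\zeta>0$. Within $7D^2/\zeta+4$ LMO calls, the Frank-Wolfe method queries $\nabla\Phi(z)$ at an iterate $z\in\X$ with $\gap(z,\nabla\Phi(z))\le H\zeta$.
\end{lemma}

For $x,g\in\R^d$, write $x^+=\Pi_\X(x-g/\beta)$ and $R_\beta(x,g)=\beta\Norm{x-x^+}$. Thus $\G_\beta(x)=R_\beta(x,\nabla F(x))^2$. The projection satisfies
\begin{equation}\label{vi}
\ip{g+\beta(x^+-x)}{z-x^+}\ge0\qquad\text{for all }z\in\X.
\end{equation}

\begin{lemma}\label{lem:basic}
For all $x,x',g,g'\in\R^d$ and $z\in\X$:
\begin{itemize}
\item[(a)] $|R_\beta(x,g)-R_\beta(x',g')|\le\beta\Norm{x-x'}+\Norm{g-g'}$.
\item[(b)] $\beta\Norm{z-x^+}^2\le\gap(z,g+\beta(z-x))$. In particular, $R_\beta(z,g)^2\le\beta\gap(z,g)$.
\item[(c)] $\ip{-g}{z-x}\le R_\beta(x,g)\left(\Norm{z-x}+\Norm{g}/\beta\right)$.
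\end{itemize}
\end{lemma}
\begin{proof}
Part (a) holds because $\Pi_\X$ and $I-\Pi_\X$ are non-expansive. For (b), add $\beta\Norm{z-x^+}^2$ to both sides of (\ref{vi}). For (c), (\ref{vi}) gives $\ip{-g}{z-x^+}\le\beta\ip{x^+-x}{z-x}$. Add $\ip{-g}{x^+-x}$ and apply Cauchy--Schwarz.
\end{proof}

\section{Proof of the Upper Bounds (Theorems~\ref{thm:ref} and~\ref{thm:small})}
Both algorithms rely on the next lemma, in which $\theta_k=2^{-k}L$.

\begin{lemma}\label{lem:drift}
Suppose that $z_k\in\X$ and $\gap(z_k,g_k)\le\theta_k\zeta$ for $0\le k\le S$. Let $d_k=z_k-x_k$, and suppose that for $k\ge1$,
\[
g_k-g_{k-1}=\theta_kd_k,\qquad\ip{g_k-g_{k-1}}{x_k-x_{k-1}}\ge0 .
\]
Then $\Norm{d_k}^2\le\Norm{d_0}^2+6k\zeta$.
\end{lemma}
\begin{proof}
The gap conditions give $\ip{g_k}{z_k-z_{k-1}}\le\theta_k\zeta$ and $\ip{g_{k-1}}{z_{k-1}-z_k}\le2\theta_k\zeta$. Adding them and using the monotonicity condition, we get $\ip{d_k}{d_k-d_{k-1}}\le3\zeta$. The claim follows from $\Norm{d_k}^2-\Norm{d_{k-1}}^2\le2\ip{d_k}{d_k-d_{k-1}}$.
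\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ref}]
By Lemma~\ref{lem:fw}, the number of calls is at most $(S+1)(7D^2/\zeta+4)$, which has the stated order. Let $e=\Norm{v-\nabla F(x)}$. Lemma~\ref{lem:basic}(a,b) with parameter $L$ gives
\[
L\Norm{z_0-x}\le\sqrt{\G_L(x)}+e+L\sqrt\zeta .
\]
Lemma~\ref{lem:drift} with $x_k=x$ gives $\Norm{z_k-x}\le\rho:=\Norm{z_0-x}+\sqrt{6S\zeta}$ for all $k$. Hence $\Norm{g_S-v}\le2L\rho$ and $\Norm{g_S-\nabla F(z_S)}\le3L\rho+e$. Since $\beta\theta_S\le L^2$, Lemma~\ref{lem:basic}(b) gives $R_\beta(z_S,g_S)\le L\sqrt\zeta$. Therefore
\[
\sqrt{\G_\beta(z_S)}\le3\sqrt{\G_L(x)}+4e+L\sqrt\zeta\,(4+3\sqrt{6S}).
\]
The last term is at most $\sqrt\epsilon$, because $(4+3\sqrt{6S})^2\le70(S+1)$.

If $F$ is convex on $\X$, Lemmas~\ref{lem:fw} and~\ref{lem:basic}(b) give $x\in\X$ with $\G_L(x)\le\epsilon/16$ in $\OO(L^2D^2/\epsilon)$ calls. Then run Algorithm~\ref{alg} with $v=\nabla F(x)$ and accuracy $\epsilon/16$.
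\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
Let $\epsilon'=\epsilon/78$. By \cite[Theorem 4]{J24}, PMVR-v2 with parameter $L$ returns $x\in\X$ with $\E[\G_L(x)]\le\epsilon'$ after $\OO(\epsilon^{-1.5})$ SFO calls and $\OO(\epsilon^{-2})$ LMO calls.

Set $u^0=x$, and let $u^i$ be the mean of $B$ fresh samples of $f_i(u^{i-1})$. By induction on $i$, $\E\Norm{u^i-f_i\circ\cdots\circ f_1(x)}^2=\OO(1/B)$. Let $v$ be the mean of $B$ products of independent fresh Jacobian samples at $u^0,\dots,u^{K-1}$. Given these points, $v$ has mean $\prod_i\nabla f_i(u^{i-1})$ and variance $\OO(1/B)$. The Jacobians are bounded and Lipschitz, so $\E\Norm{v-\nabla F(x)}^2\le\epsilon'$ for some $B=\OO(1/\epsilon)$.

Run Algorithm~\ref{alg} with accuracy $\epsilon'$. Theorem~\ref{thm:ref} and Cauchy--Schwarz give $\E[\G_\beta(z_S)]\le26\cdot3\epsilon'=\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
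Take $S=\lceil\log_2\kappa\rceil$, $\zeta=\epsilon/(7(S+1)\beta^2)$ and $\Phi_0=F$. For $k\ge1$, the function (\ref{env}) is a Moreau envelope plus a linear function, so it is convex and $\theta_k$-smooth. Each stage uses at most $7D^2/\zeta+4$ calls to find $z_k\in\X$ with $\gap(z_k,g_k)\le\theta_k\zeta$, where $g_k=\nabla\Phi_k(z_k)$.

Let $x_0=z_0$, and for $k\ge1$ let $x_k$ be the minimizer in (\ref{env}) at $z_k$. Then
\[
g_k=g_{k-1}+\theta_k(z_k-x_k)=\nabla F(x_k).
\]
Since $\nabla F$ is monotone, Lemma~\ref{lem:drift} gives $\Norm{z_S-x_S}^2\le6S\zeta$. As $\theta_S\le\beta$, Lemma~\ref{lem:basic}(a,b) yields
$\sqrt{\G_\beta(x_S)}\le\beta\sqrt\zeta\,(\sqrt{6S}+1)\le\sqrt\epsilon$.
\end{proof}

\section{Proof of the Squared-Logarithmic Lower Bound (Theorem~\ref{thm:low})}\label{app:low}
Write points of $\R^d$ as $(h,y)\in\R\times\R^{d-1}$. We call $h$ the height and put $e_0=(1,0)$. The core of the proof is the following resisting oracle.

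\begin{prop}\label{prop}
Let $S\ge4$ be an integer, $0<\gamma\le D/12$, $N\le S^2D^2/(5760\gamma^2)$ and $d>2N$. Put $\eta=16^{-S}\gamma/4$. One can answer any $N$ adaptive LMO queries and then exhibit compact convex sets $0\in\X_0\subseteq\X_1$ of diameter at most $D$ such that:
\begin{itemize}
\item[(i)] every answer lies in $\X_0$ and is correct for both $\X_0$ and $\X_1$;
\item[(ii)] all heights in $\X_1$ lie in $[0,\gamma/8]$;
\item[(iii)] if $x=(h,y)\in\X_0$ and $\Norm{y}\le\gamma$, then $x+\eta e_0\in\X_1$.
\end{itemize}
\end{prop}

\subsection{The Oracle}
Until the proposition is proved, we measure $y$ in units of $D/3$. Set
\[
n=\frac{SD^2}{18\gamma^2}\ge8S,\qquad b_k=16^{-k}\frac{\gamma}{4}.
\]
Then $N\le Sn/320$, $\eta=b_S$, and the condition in (iii) reads $n\Norm{y}^2\le S/2$.

The oracle maintains a polytope $P_t$, where $t$ counts the points added so far and $P_0=\{0\}$. Internally, it works with points $z=(h,y,m)$ that carry a vector of marks $m\in\R^S$. For $1\le k\le S$, define
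\[
\nu_k^t(z)=k-\frac{80t}{n}-n\Norm{y}^2-4\Norm{m}^2 .
\]
The \emph{lift} $T_k^t$ adds $b_k\nu_k^t(z)$ to the height, adds $1$ to $m_k$, and leaves $y$ unchanged. Let
\[
Q_1^t=P_t\times\{0\},\qquad Q_{k+1}^t=\conv\left(Q_k^t\cup T_k^t(Q_k^t)\right).
\]
These sets are compact and convex, and each has the same projection onto $y$ as $P_t$. Points of $Q_k^t$ have $m\in[0,1]^{k-1}\times\{0\}$.

A query asks for a maximizer of $ph+\ip{q}{y}$, which is the LMO with direction $-(p,q)$. It is answered as follows.
\begin{enumerate}
\item If $p\le0$, return $(0,y)$, where $(h,y)$ maximizes $\ip{q}{y}$ over $P_t$.
\item If $p>0$ and the maximum over $Q_{S+1}^t$ is attained in $Q_1^t$, return the corresponding point of $P_t$.
\item Otherwise, take the least $k$ for which this maximum is attained in $Q_{k+1}^t$. It is attained at some $z^\star=T_k^t(u)$ with $u\in Q_k^t$ and $\nu_k^t(u)>0$. Choose a unit vector $e$ orthogonal to all earlier such vectors and to all vectors $q$ queried so far, including the current one. Return $a=(h(z^\star),y(z^\star)+e)$ and set $P_{t+1}=\conv(P_t\cup\{a\})$.
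\end{enumerate}
The vector $e$ exists because $d>2N$. In case 3, $\nu_k^t(u)>0$ implies $\Norm{y(z^\star)}^2\le S/n\le1/8$, so $\Norm{y(a)}^2\le9/8$. Moreover, $z^\star$ is at least as high as any point of $P_t$ with the same $y$. By induction, all heights in $P_t$ are non-negative.

It remains to show that later answers do not contradict earlier ones.

\subsection{Consistency of the Answers}
First, we show that the lifts of index at least $k$ gain only $\OO(b_k)$ in height.

\begin{lemma}\label{lem:trunc}
For $z\in Q_{S+1}^t$ and $1\le k\le S$, there is $z_k\in Q_k^t$ with $y(z_k)=y(z)$ and $h(z_k)\ge h(z)-8b_k$.
\end{lemma}
\begin{proof}
We omit $t$. We prove by induction on $k$ that each $z\in Q_{k+1}$ admits $z'\in Q_k$ with $y(z')=y(z)$ and
\begin{equation}\label{trunc}
h(z')\ge h(z)-4b_km_k(z)+16b_k\Norm{(m(z')-m(z))_+}_1 .
\end{equation}
The pairs $(z,z')$ with these properties form a convex set, and $z'=z$ works for $z\in Q_k$. It therefore suffices to treat $z=T_k(u)$ with $u\in Q_k$. Let $\nu=\nu_k(u)$.

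If $\nu\le4$, take $z'=u$. This covers all $k\le4$.

If $\nu>4$, apply the induction hypothesis to $u$ and obtain $u'\in Q_{k-1}$. Put $\phi=m_{k-1}(u)$ and $E=\Norm{(m(u')-m(u))_+}_1$. Marks lie in $[0,1]$ and $m_{k-1}(u')=0$, so $\Norm{m(u')}^2\le\Norm{m(u)}^2-\phi^2+2E$. Hence
\[
\nu_{k-1}(u')\ge\nu-1+4\phi^2-8E .
\]
Take $z'=T_{k-1}(u')\in Q_k$. Then
\begin{align*}
h(z')-h(u)&\ge b_{k-1}\left(-4\phi+16E+\nu-1+4\phi^2-8E\right)\\
&\ge16b_k(\nu-2+8E)\ \ge\ b_k\nu+16b_k(E+1).
\end{align*}
Since $h(z)=h(u)+b_k\nu$ and $\Norm{(m(z')-m(z))_+}_1\le E+1$, this proves (\ref{trunc}).

Finally, apply (\ref{trunc}) at indices $S,S-1,\dots,k$ and use $4\sum_{j\ge k}b_j\le8b_k$.
\end{proof}

Next, we show that the term $80t/n$ pays for the addition of a new point.

\begin{lemma}\label{lem:mono}
Suppose that case 3 adds the point $a$, using the unit vector $e$. For each $z\in Q_{S+1}^{t+1}$ there is $z'\in Q_{S+1}^t$ with $y(z')=y(z)-\ip{y(z)}{e}e$ and $h(z')\ge h(z)$.
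\end{lemma}
\begin{proof}
Give $a$ zero marks. For a point $w$, write
\[
\tau(w)=\ip{y(w)}{e},\qquad A_k(w)=\sum_{j<k}2^{k-j}m_j(w).
\]
Call $w$ \emph{$k$-matched} if $\tau(w)\ge0$, $m(w)\in[0,1]^{k-1}\times\{0\}$, and some $w'\in Q_k^t$ satisfies
\begin{equation}\label{match}
y(w')=y(w)-\tau(w)e,\qquad m_j(w')\le m_j(w)+\tau(w)\ \ \forall j,\qquad h(w')-h(w)\ge\frac{128b_k}{n}A_k(w).
\end{equation}
The $k$-matched points form a convex set. They are also $(k+1)$-matched, because $2b_{k+1}\le b_k$.

We claim that every $u\in Q_k^{t+1}$ equals $(1-\rho)w+\rho a$ for some $\rho\in[0,1]$ and some $k$-matched $w$. For $k=1$, this holds with $w=w'\in Q_1^t$. For the induction step, it suffices by convexity to show that $T_k^{t+1}(u)$ is $(k+1)$-matched for each such $u$.

Apply Lemma~\ref{lem:trunc} to $z^\star$ to obtain $z_k\in Q_k^t$. Let
\[
u'=(1-\rho)w'+\rho z_k\in Q_k^t,\qquad\tau=\tau(u)=(1-\rho)\tau(w)+\rho,\qquad A=A_k(u).
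\]
From (\ref{match}) and $\rho\le\tau$, we get
\[
y(u')=y(u)-\tau e,\qquad m_j(u')\le m_j(u)+\tau,\qquad h(u')-h(u)\ge b_k\left(\frac{128A}{n}-8\tau\right).
\]
Thus $T_k^t(u')$ and $T_k^{t+1}(u)$ satisfy the first two conditions in (\ref{match}). For the third, use $\Norm{y(u)}^2=\Norm{y(u')}^2+\tau^2$ to obtain
\[
\nu_k^t(u')-\nu_k^{t+1}(u)\ge\frac{80}{n}+n\tau^2-8\tau\sum_{j<k}m_j(u)-4S\tau^2 .
\]
We have $4S\tau^2\le n\tau^2/2$. The AM--GM inequality and $m_j(u)^2\le m_j(u)$ give
\[
8\tau\le\frac{n\tau^2}{4}+\frac{64}{n},\qquad
8\tau m_j(u)\le2^{j-k}\,\frac{n\tau^2}{4}+\frac{64}{n}\,2^{k-j}m_j(u).
\]
The multiples of $n\tau^2$ in these three bounds sum to at most $n\tau^2$. Consequently,
\[
h(T_k^t(u'))-h(T_k^{t+1}(u))\ge\frac{b_k}{n}(64A+16)\ge\frac{128b_{k+1}}{n}(2A+2).
\]
Since $A_{k+1}(T_k^{t+1}(u))=2A+2$, the claim follows.

For $z\in Q_{S+1}^{t+1}$, write $z=(1-\rho)w+\rho a$ as in the claim and take $z'=(1-\rho)w'+\rho z^\star$.
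\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $t_\star\le N$ be the final value of $t$. Define
\begin{align*}
\X_0&=\{(h',y):(h,y)\in P_{t_\star},\ 0\le h'\le h\},\\
\X_1&=\conv\left(\X_0\cup\{x+b_Se_0:x\in\X_0,\ n\Norm{y(x)}^2\le S/2\}\right).
\end{align*}
Property (iii) holds by definition. An unmarked point with $n\Norm{y}^2\le S/2$ has $\nu_S^{t_\star}\ge S-S/4-S/2\ge1$. Hence each point of $\X_1$ has non-negative height and lies weakly below a point of $Q_{S+1}^{t_\star}$ with the same $y$.

Consider a query $(p,q)$ made at time $t$. All unit vectors chosen from then on are orthogonal to $q$. By repeated use of Lemma~\ref{lem:mono}, each $x\in\X_1$ admits $z'\in Q_{S+1}^t$ with $\ip{q}{y(z')}=\ip{q}{y(x)}$ and $h(z')\ge h(x)$. If $p>0$, the answer attains the maximum value over $Q_{S+1}^t$, so it is correct. If $p\le0$, it maximizes $\ip{q}{y}$ and has height zero, so it is again correct. This proves (i).

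By Lemma~\ref{lem:mono}, the largest height in $\X_1$ is at most that in $Q_{S+1}^0$. By Lemma~\ref{lem:trunc}, the latter is at most $8b_1=\gamma/8$, which proves (ii). In the original units, $\Norm{y}\le D/\sqrt8$ on $\X_1$, so the squared diameter is at most $D^2/2+\gamma^2/64\le D^2$.
\end{proof}

\subsection{Completing the Proof}
Put
\[
\delta=\sqrt\epsilon,\qquad r=\delta/\beta,\qquad\gamma=2^{21}\delta/\ell,\qquad F(h,y)=\frac L2\Norm{y}^2-L\gamma h .
\]
For small $c$ we have $\gamma\le D/12$. Also $r\le\gamma/100$ and $\delta\le L\gamma/100$. Start the algorithm at $0$, answer it by Proposition~\ref{prop}, and let $x=(h,y)$ be its output. By (i), a correct algorithm that stays within the query budget has $\G_\beta(x)\le\epsilon$ for both $\X_0$ and $\X_1$.

For either set, this condition implies $\Norm{y}\le\gamma/2$. Indeed, $x$ is within $r$ of the set, so $|h|\le\gamma/8+r\le0.135\gamma$. Lemma~\ref{lem:basic}(c) with $z=0$ gives
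\[
\Norm{y}^2\le\gamma|h|+\frac{\gamma}{100}\left(2\Norm{y}+|h|+\gamma\right)\le0.15\gamma^2+0.02\gamma\Norm{y},
\]
which yields the claim. In particular, $\Norm{\nabla F(x)}\le2L\gamma$.

\paragraph{Case $\beta\ge L$.} Take $S=4+\lfloor\log_{16}\kappa\rfloor$, so that $\eta\ge8r$. Suppose that the algorithm makes at most $S^2D^2/(5760\gamma^2)$ calls. There is $\bar x\in\X_0$ with $\Norm{\bar x-x}\le r$. By (iii), $z=\bar x+\eta e_0$ lies in $\X_1$. Lemma~\ref{lem:basic}(c) for $\X_1$ gives
\[
L\gamma\eta-2L\gamma r\le\ip{-\nabla F(x)}{z-x}\le\delta(\eta+r)+2L\gamma r .
\]
This forces $\eta\le5r$, a contradiction.

The same argument with $\bar x=x$ shows that every $x\in\X_0$ violates (\ref{GM}) on $\X_1$. By (ii), the initial gap is at most $L\gamma^2/8=\OO(\epsilon/L)$. This proves the second remark after Theorem~\ref{thm:low}.

\paragraph{Case $\beta<L$.} Take $S=\lfloor\log_{16}\kappa\rfloor$. If $S<1400$, then $\log(2\kappa)$ is bounded. The previous case with $L$ replaced by $\beta$ gives the result, because a $\beta$-smooth function is $L$-smooth.

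Otherwise, suppose that the algorithm makes at most $S^2D^2/(11520\gamma^2)$ calls. After it outputs $x$, continue querying the same oracle by running Frank-Wolfe on $\ip{\nabla F(x)}{z}+\frac\beta2\Norm{z-x}^2$ with $\zeta=\gamma^2/16$. We allow $113D^2/\gamma^2$ further calls, so the total stays within the budget of Proposition~\ref{prop}. Let $\X_0,\X_1$ be the sets for this longer run. By Lemma~\ref{lem:fw}, the run finds $z\in\X_0$ and a queried direction $g=\nabla F(x)+\beta(z-x)$ with
\begin{equation}\label{cert}
\gap(z,g)\le\beta\gamma^2/16 .
\end{equation}
By (i), this gap is the same for both sets. Lemma~\ref{lem:basic}(b) gives $\Norm{z-x}\le\gamma/4+r\le\gamma/2$. Hence $\Norm{y(z)}\le\gamma$ and $z+\eta e_0\in\X_1$. Since $\ip{-g}{e_0}\ge L\gamma-\beta\gamma/2\ge L\gamma/2$, we obtain
\[
\gap(z,g)\ge L\gamma\eta/2=16^{-S}L\gamma^2/8\ge\beta\gamma^2/8,
\]
which contradicts (\ref{cert}).

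In both cases, $S^2D^2/\gamma^2=\Theta(\ell^2D^2\epsilon^{-1}\log^2(2\kappa))$. \qed

\section{Proof of the Lower Bound for Feasible Outputs (Theorem~\ref{thm:feas})}\label{app:feas}
For bounded $\kappa$ the result follows from Theorem~\ref{thm:low}, so assume $\kappa^{2/3}\ge2\cdot10^4$. Rescale so that $D=3$, and let $r=\sqrt\epsilon/\beta$. For small $c$ we have $\kappa^{1/3}r\le1/3$. Set
\[
N=\lfloor10^{-4}\kappa^{2/3}r^{-2}\rfloor,\qquad\alpha=\frac1{16N},\qquad\sigma=128r^2 .
\]
Then $N\ge r^{-2}$, $\alpha\le\sigma$ and $\sigma\sqrt N\le1/2$.

\paragraph{The instance.} A point consists of blocks $y_1,\dots,y_N\in\R^N$ and one further block in $\R^{2N}$. Define
\[
F(x)=L\sum_{i=1}^N\varphi(\Norm{y_i}),\qquad\varphi(0)=0,\qquad\varphi'(s)=\frac12\min\left\{s,\frac\alpha2\right\}+\frac s{64}.
\]
The derivative $\varphi'$ is increasing, $1$-Lipschitz and zero at zero, so $F$ is convex and $L$-smooth. Let $u_i$ be a unit vector in block $i$, and let $w_1,\dots,w_N$ be orthonormal in the last block. Put
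\[
v_j=u_j+\sum_{i\le j}(\alpha u_i+\sigma w_i)\quad(j\le N),\qquad v_{N+1}=\sum_{i\le N}(\alpha u_i+\sigma w_i).
\]
The set $\X=\conv\{v_1,\dots,v_{N+1}\}$ has diameter at most $\sqrt2+2\sigma\sqrt N\le3$.

The algorithm starts at $v_1$. After query $t\le N-1$, choose $u_{t+1},w_{t+1}$ orthogonal to all queries so far, and return the best of $v_1,\dots,v_{t+1}$. All later points tie with $v_{t+1}$, so the answer is correct for both $\X$ and $\conv\{v_1,\dots,v_N\}$. An algorithm with feasible outputs and fewer than $N$ calls must therefore return $x=\sum_{j\le N}\lambda_jv_j$ for a probability vector $\lambda$.

Suppose that $\G_\beta(x)\le\epsilon$ on $\X$. Write $x^+=\Pi_\X(x-\nabla F(x)/\beta)=\sum_{j\le N+1}\mu_jv_j$, so that $\Norm{x^+-x}\le r$. Below, norms and inner products of coefficient vectors use only the indices $1,\dots,N$.

\paragraph{The two weight vectors have similar tails.} Put $\lambda_{N+1}=0$ and
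\[
\Lambda_i=\sum_{j\ge i}\lambda_j,\qquad\omega=\mu-\lambda,\qquad\tau_i=\sum_{j=i}^{N+1}\omega_j .
\]
The last block gives $\sigma\Norm{\tau}\le r$, and the other blocks give $\Norm{\omega+\alpha\tau}\le r$. Hence $\Norm{\omega}\le2r$. Since $\tau_1=0$ and $\tau_{i+1}^2-\tau_i^2=\omega_i^2-2\tau_i\omega_i$, every $i\le N+1$ satisfies
\[
\tau_i^2\le\Norm{\omega}^2+2\Norm{\tau}\Norm{\omega}\le8r^2/\sigma=1/16 .
\]
Let $i_\star$ be the largest index with $\Lambda_{i_\star}\ge1/2$. Applying the bound at $i_\star+1$ gives $\sum_{j\le i_\star}\mu_j\ge1/4$.

\paragraph{The optimality condition fails.} We have $\nabla F(x)=\sum_ip_iu_i$ with $p_i=L\varphi'(\lambda_i+\alpha\Lambda_i)\ge0$. These coefficients satisfy
\[
\sum_ip_i\le L\left(\frac{N\alpha}{4}+\frac{1+N\alpha}{64}\right)=\frac{33L}{1024},\qquad
p_j\ge\frac{L\alpha}{4}\mathbf 1\{j\le i_\star\}+\frac{L\lambda_j}{64}.
\]
It follows that
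\[
\ip{\nabla F(x)}{x^+-v_{N+1}}=\sum_{j\le N}\mu_j\Big(p_j-\alpha\sum_{i>j}p_i\Big)\ge\frac{L\alpha}{40}+\frac{L}{64}\ip{\mu}{\lambda}.
\]
By (\ref{vi}), the left side is at most $\beta r\Norm{x^+-v_{N+1}}\le\beta r(\Norm{\mu}+2\sigma\sqrt N)$. Moreover,
\[
\frac L{64}\ip{\mu}{\lambda}\ge\beta r\left(\Norm{\mu}-66r\right).
\]
This is immediate when $\Norm{\mu}\le66r$. Otherwise it follows from $\ip{\mu}{\lambda}\ge\Norm{\mu}(\Norm{\mu}-2r)\ge64r\Norm{\mu}$ and $L\ge\beta$. Combining these inequalities with $r\sqrt N\ge1$ gives
\[
\frac{L}{640N}\le66\beta r^2+256\beta r^3\sqrt N\le322\beta r^3\sqrt N .
\]
Thus $N^{3/2}\ge\kappa/(206080\,r^3)$, whereas the definition of $N$ gives $N^{3/2}\le10^{-6}\kappa/r^3$. This contradiction shows that at least $N=\Omega(\kappa^{2/3}\beta^2D^2/\epsilon)$ calls are necessary. \qed

\end{document}
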